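\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\LO}{\mathcal{T}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}

\title{\bf $L^1$-stability of gradients\\ for Tonelli Hamilton-Jacobi equations\\ and their random walk approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The gradient of a solution to a Hamilton-Jacobi equation on $\T^d$ solves a system of conservation laws. We develop an $L^1$-theory of this system for $C^3$ time-periodic Tonelli Lagrangians with $|L_x|\le\alpha(1+|L|)$. For uniformly semiconcave data and bounded times, the Lax-Friedrichs scheme is Lipschitz stable in the $L^1$-norm of the gradient, uniformly in the mesh, under hyperbolic scaling and a CFL condition. The exact equation inherits the estimate. For the exact equation with $d\ge2$, we also prove that contraction always fails; that for uniformly Lipschitz data the solution map is H\"older continuous with exponent $1/(2d-1)$, which cannot be improved in general; and that, for a large enough semiconcavity bound, the exponential growth rate of the Lipschitz constant is the maximum over Mather measures of the averaged sum of the $d-1$ largest Lyapunov exponents.
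\end{abstract}

\tableofcontents

\section{Introduction}

We study how the gradient of a solution to a convex Hamilton-Jacobi equation, on a grid or in the continuum, responds in $L^1$ to a change of the initial data.

\subsection{$L^1$-problem for gradient}

Let $L(x,t,\zeta)$ be a Tonelli Lagrangian on $\T^d\times\T\times\R^d$ and let $H$ be its Legendre transform. If $u$ is the viscosity solution of
\begin{equation}\label{HJ}
u_t+H(x,t,\nabla u)=0,\qquad u(\cdot,0)=f,
\end{equation}
then $p=\nabla u$ is a weak solution, usually with shocks, of the system
\begin{equation}\label{CL}
p_t+\nabla\{H(x,t,p)\}=0.
\end{equation}
Set $B:=\{\pm e_1,\ldots,\pm e_d\}$, $t_k:=k\tau$, $D_jv(x):=\{v(x+he_j)-v(x-he_j)\}/(2h)$ and $D:=(D_1,\ldots,D_d)$. The Lax-Friedrichs scheme for \eqref{HJ} is
\begin{equation}\label{LF}
v^{k+1}(x)=\frac1{2d}\sum_{\omega\in B}v^k(x+h\omega)-\tau H(x,t_k,Dv^k(x)).
\end{equation}
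Soga \cite{Soga20} identifies $v^k$ as the value function of a controlled random walk, and builds on this a weak KAM theory for action minimizing random walks \cite{Soga21}.

For $d=1$, the equation \eqref{CL} is scalar. Both $\nabla u$ and $Dv^k$ then evolve by $L^1$-contractions \cite{Kruzhkov}, \cite{CM}, and this is the basis of the one-dimensional long-time theory \cite{NS}. In \cite[Section 3.1]{Soga21}, Soga raises the question whether $Dv^k$ contracts for $d\ge2$ as well. He shows where the one-dimensional proof breaks down, and points out that no such property is known for \eqref{CL} itself.

We answer this question and determine what takes the place of contraction. Under the assumptions (L1)--(L5) of Section 2, we prove the following.
\begin{itemize}
\item {\it For uniformly semiconcave data and $t_k\le T$, the map $Dv^0\mapsto Dv^k$ is Lipschitz in $\ell^1$ with a constant independent of the mesh,} provided that $\tau/h$ stays in an interval $[\lambda_0,\lambda_1]$ with $\lambda_0>0$ and $\lambda_1$ subject to a CFL condition (Theorem \ref{main}). The same estimate holds for \eqref{CL} (Theorem \ref{exact}). There is no smallness assumption and no assumption on the shocks.
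\item {\it For $d\ge2$, contraction fails for every $L$,} both for \eqref{CL} and for the scheme on all fine meshes (Proposition \ref{nocontraction}).
\item {\it For $d\ge2$ and uniformly Lipschitz $f$, the map $\nabla f\mapsto\nabla u(\cdot,t)$ is H\"older continuous in $L^1$ with exponent $1/(2d-1)$} for each $t>0$. No larger exponent works for $L=|\zeta|^2/2$ (Theorem \ref{holder}).
\item Let $d\ge2$ and let $\Lambda_K(n)$ be the $L^1$-Lipschitz constant of $\nabla f\mapsto\nabla u(\cdot,n)$ on $K$-semiconcave data, with $K$ large. {\it Then}
$$\lim_{n\to\infty}\frac1n\log\Lambda_K(n)=\max_\mu\int(\chi_1+\cdots+\chi_{d-1})\,d\mu,$$
{\it where $\mu$ runs over Mather measures and $\chi_1\ge\chi_2\ge\cdots$ are the Lyapunov exponents} (Theorem \ref{growth}). The sum would be empty for $d=1$, in agreement with contraction.
\end{itemize}
The last two results concern the exact equation only.

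Here is the idea of the first result. The linearization of \eqref{LF} is the transition operator of the minimizing random walk. The natural norm for the gradient of a perturbation is defined by $H_{pp}(x,t,Dv^k)$, but this norm jumps across shock layers. A step-by-step estimate therefore loses a constant factor at each of the $O(1/h)$ steps. We use instead the fact that a minimizing walk, $s$ steps before the final time, is very unlikely to be near a shock of strength much larger than $s^{-1/2}$. We cut such shocks out of the solution in a way that keeps semiconcavity. For the truncated solution, the loss at each step is summable in $s$.

Section 2 contains the basic estimates on the grid. In Section 3, we prove stability of the scheme. Section 4 deals with the exact equation on bounded time intervals, and Section 5 with the growth rate.

\subsection{$L^1$-theory and related literature}

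For one-dimensional strictly hyperbolic systems and data of small variation, $L^1$-Lipschitz dependence is well understood; see Bressan-Liu-Yang \cite{BLY} and Bianchini-Bressan \cite{BB}. Uniform estimates for difference schemes are a separate matter, and they can fail, as shown by Baiti-Bressan-Jenssen \cite{BBJ}. In several dimensions, Rauch \cite{Rauch} proves that BV estimates are false for most systems. The system \eqref{CL}, whose numerical approximation is studied by Jin-Xin \cite{JX}, is special in that we consider only curl-free solutions.

Lin-Tadmor \cite{LT} prove $L^1$-stability of semiconcave solutions $u$ themselves. Recent developments are due to Basti-Camilli \cite{BC} for monotone schemes and to Giovannardi-Goffi \cite{GG} for viscous equations. Estimates of this kind reach the gradient by interpolation, which gives the H\"older exponent $1/2$ for semiconcave data. For Lipschitz data, interpolation with the maximum principle gives $1/(2d)$.

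The closest work is the BV theory of transport equations with a one-sided Lipschitz velocity, due to Bouchut-James-Mancini \cite{BJM}; see also Lions-Seeger \cite{LS}. It applies to the linearization of \eqref{HJ} when $d=1$ or when $H$ is $|p|^2/2$ plus a potential (cf.\ \cite{ACC}, \cite{EZ}), and in those cases Theorem \ref{exact} can be derived from it. The trace inequality that ends our proof of Lemma \ref{energy} is a weighted form of \cite[(2.13)]{BJM}. For general $H$, the velocity $H_p(x,t,\nabla u)$ is not one-sided Lipschitz, because its jump across a shock need not be normal to the shock. We know of no earlier mesh-independent Lipschitz estimate for $Dv^k$ with $d\ge2$, even for quadratic $H$.

We borrow several other ideas. Running the equation backward from a semiconcave function is the Lasry-Lions regularization \cite{LL} in the form given by Bernard \cite{Bernard07}. The splitting into smooth and localized parts in Section 5 follows the pattern of the Lasota-Yorke inequality \cite{LY}. Lemma \ref{jacobi} belongs to the classical theory of disconjugate Jacobi fields; for its relation to the exponents of Mather measures, see Arnaud \cite{Arnaud}.

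\section{Random walk and a priori estimates on grid}

We make the following assumptions throughout:
\begin{enumerate}
\item[(L1)] $L\in C^3(\T^d\times\T\times\R^d)$,
\item[(L2)] $L_{\zeta\zeta}>0$ everywhere,
\item[(L3)] $L(x,t,\zeta)/|\zeta|\to\infty$ uniformly as $|\zeta|\to\infty$,
\item[(L4)] $|L_x|\le\alpha(1+|L|)$ for some $\alpha>0$,
\item[(L5)] the Euler-Lagrange flow is complete.
\end{enumerate}
This is the setting of \cite{Soga21} with one more derivative. A cohomology class $c$ is included by replacing $L$ with $L-c\cdot\zeta$.

Functions on $\T^d$ are identified with periodic functions on $\R^d$. We call $f$ {\it $K$-semiconcave} if $f-K|x|^2/2$ is concave. Let $\mathcal S(r,K)$ be the convex set of periodic $r$-Lipschitz $K$-semiconcave functions. We fix a smooth radial probability density $\phi$ supported in the unit ball, and set $\phi_\rho:=\rho^{-d}\phi(\cdot/\rho)$.

\subsection{Minimizing random walk}

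Let $h^{-1}$ be an even integer and $\lambda:=\tau/h$. We let \eqref{LF} define $v^k(x)$ for all $x\in\T^d$, as in \cite{BC}. Its restriction to a grid is the usual difference solution. For a vector or vector field $\xi$, set
$$\pi_\omega(\xi):=\frac1{2d}-\frac\lambda2\,\omega\cdot\xi,\qquad
\Pi_\xi f(x):=\sum_{\omega\in B}\pi_\omega(\xi(x))f(x+h\omega).$$
Then $\Pi_\xi f=\Pi_0f-\tau\xi\cdot Df$ and $\sum_\omega\pi_\omega(\xi)h\omega=-\tau\xi$. The next lemma is a variant of the representation formula in \cite{Soga20}.

\begin{Lemma}\label{apriori}
For $r,T>0$, there exists $R>0$ with the following property. Let $\lambda_1>0$ satisfy
\begin{equation}\label{CFL}
d\lambda_1\max\{|H_p(x,t,p)|_\infty\,:\,(x,t)\in\T^d\times\T,\ |p|_\infty\le R+1\}<1,
\end{equation}
and set $\Xi:=\{|\xi|_\infty\le(d\lambda_1)^{-1}\}$. If $\lambda\le\lambda_1$, $v^0\in\mathcal S(r,K)$ and $t_k\le T$, then $v^k\in\mathcal S(R,K_1)$ with $K_1:=K+T\max_{\T^d\times\T\times\Xi}|L_{xx}|$, and
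\begin{equation}\label{DP}
v^{k+1}(x)=\min_{\xi\in\Xi}\{\Pi_\xi v^k(x)+\tau L(x,t_k,\xi)\}.
\end{equation}
The minimum is attained at $b^k(x):=H_p(x,t_k,Dv^k(x))$.
\end{Lemma}

\begin{proof}
For the moment, define $v^k$ by \eqref{DP} with an arbitrary $\lambda_1\ge\lambda$. Averages and minima preserve semiconcavity, so $v^k$ is $K_1$-semiconcave. By dynamic programming, $v^k(x)$ is the least expected value of $\sum_{i<k}\tau L(\gamma^{i+1},t_i,\xi^i)+v^0(\gamma^0)$ over backward walks with $\gamma^k=x$ and jump probabilities $\pi_\omega(\xi^i)$, where $\xi^i\in\Xi$ is a feedback control.

Compare with the control $0$ and recall that $L$ is bounded below. This gives $E[\sum_i\tau(1+|L|)]\le C$ for the minimizing walk, with $C$ depending only on $L,r,T$. By (L4) and Gronwall's inequality,
$$|L(x+z,t,\xi)-L(x,t,\xi)|\le(e^{\alpha|z|}-1)(1+|L(x,t,\xi)|).$$
Translating the minimizing walk by a small $z$, we see that $v^k$ is $R$-Lipschitz with $R:=r+\alpha C$. Under \eqref{CFL}, the unconstrained minimizer $b^k(x)$ of \eqref{DP} lies in $\Xi$. Hence \eqref{DP} coincides with \eqref{LF}.
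\end{proof}

By \eqref{CFL}, there is $\pi_0>0$ such that $\pi_\omega(H_p(x,t,p))\ge\pi_0$ whenever $|p|_\infty\le R+1$ and $\lambda\le\lambda_1$.

\subsection{Smoothing effect of homogeneous random walk}

An {\it elementary difference} is an operator $\Delta f(x)=f(x+h\omega)-f(x+h\omega')$ with distinct $\omega,\omega'\in B$. For example, $2hD_j$ is one.

\begin{Lemma}\label{kernel}
Let $\beta\in\R^d$ satisfy $\pi_\omega(\beta)\ge\pi_0$ for all $\omega$, and let $\Delta,\Delta'$ be elementary differences. Then the convolution kernels of $\Delta\Pi_\beta^n$ and $\Delta\Delta'\Pi_\beta^n$ are supported within distance $(n+2)h$ of the origin. Their $\ell^1$-norms are at most $C(n+1)^{-1/2}$ and $C(n+1)^{-1}$, respectively, where $C=C(\pi_0)$.
\end{Lemma}

\begin{proof}
The supports are clear. Realize each jump as a fair choice between $\omega$ and $\omega'$ with probability $2\pi_0$, and as a sample of another distribution otherwise. Condition on the number $N$ of fair choices and on all other jumps. The kernel of $\Delta\Pi_\beta^n$ then has the values $2^{-N}\{\binom N{i-1}-\binom Ni\}$, whose absolute sum is at most $C(N+1)^{-1/2}$. Since $E[(N+1)^{-1}]\le\{2\pi_0(n+1)\}^{-1}$, the first bound follows. For the second, split the $n$ steps into two halves.
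\end{proof}

\section{$L^1$-stability on grid}

Let $G:=(a+h\Z^d)/\Z^d$ with any $a\in\R^d$. Let $G_k$ consist of the points $a+hi$ with $i_1+\cdots+i_d+k$ even. For $a=0$, these are the staggered grids on which $Dv^k$ lives in \cite{Soga21}.

\begin{Thm}\label{main}
Let $r,K,T>0$, let $\lambda_1$ satisfy \eqref{CFL}, and let $0<\lambda_0\le\lambda_1$. There exists $C=C(L,r,K,T,\lambda_0,\lambda_1)$ such that
$$\sum_{x\in G_k}|Dv^k(x)-D\tilde v^k(x)|\le C\sum_{x\in G_0}|Dv^0(x)-D\tilde v^0(x)|\qquad(t_k\le T)$$
for all $h$ and $a$, all $\lambda\in[\lambda_0,\lambda_1]$, and all solutions of \eqref{LF} with $v^0,\tilde v^0\in\mathcal S(r,K)$.
\end{Thm}

In this section, $C$ and $c$ denote positive constants with the dependence stated in the theorem, and $\|f\|:=\sum_{x\in G}|f(x)|$. The theorem reduces to a linear estimate.

\begin{Prop}\label{linear}
Let $v^0\in\mathcal S(r,K)$. Every solution of $w^{k+1}=\Pi_{b^k}w^k$ on $G$ satisfies $\|Dw^k\|\le C\|Dw^0\|$ for $t_k\le T$.
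\end{Prop}

\begin{proof}[Proof of Theorem \ref{main}, assuming Proposition \ref{linear}]
Let $v_\theta^k$ be the solution with data $(1-\theta)v^0+\theta\tilde v^0$. Let $w_\theta^k$ equal $\partial_\theta v_\theta^k$ on $G_{k+1}$ and $0$ on $G_k$. Differentiation of \eqref{LF} shows that $w_\theta$ solves the linear equation associated with $v_\theta$. Moreover, $Dw_\theta^k$ equals $\partial_\theta Dv_\theta^k$ on $G_k$ and vanishes on $G_{k+1}$. Apply the proposition and integrate over $\theta\in[0,1]$.
\end{proof}

The rest of the section proves Proposition \ref{linear}. Since $Dw^{k+1}=\Pi_0Dw^k-\tau D(b^k\cdot Dw^k)$, a single step multiplies $\|Dw^k\|$ by at most $C$. It is therefore enough to prove
\begin{equation}\label{window}
\|Dw^l\|\le C\|Dw^m\|\qquad\text{for }0\le t_m<t_l\le T,\quad t_l-t_m\le\theta_0,
\end{equation}
where $\theta_0>0$ is the constant in Lemma \ref{backward} below. Fix such $m,l$. For $m\le k\le l$, set
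$$s_k:=l-k+1,\qquad\sigma_k:=\min\{s_k,\,k-m+1\},\qquad\kappa_k:=\sigma_k^{-7/10}.$$
We drop the index when $k$ is fixed. Note that $h\le C/s$ and $\sigma\le s$.

\subsection{Backward solution and gap function}

\begin{Lemma}\label{backward}
If $\theta_0=\theta_0(L,R,K_1)$ is small, the equation $U_t+H(x,t,\nabla U)=0$ with $U(\cdot,t_l)=v^l*\phi_h$ has a $C^2$-solution on $\T^d\times[t_m,t_l]$, and
$$|\nabla U|\le R+1,\qquad-\frac C{h+t_l-t}\,I\le\nabla^2U\le CI.$$
\end{Lemma}

\begin{proof}
At $t=t_l$, we have $|\nabla U|\le R$ and $-Ch^{-1}I\le\nabla^2U\le K_1I$. Follow the characteristics backward. For small $\theta_0$, their momenta stay bounded by $R+1$. As a function of $\theta=t_l-t$, the Hessian $W$ satisfies
$$W'=WH_{pp}W+WH_{px}+H_{xp}W+H_{xx}.$$
The positive part $y_+$ of its largest eigenvalue obeys $y_+'\le C(1+y_+^2)$, so $y_+\le K_1+1$ for small $\theta_0$. The negative part $y_-$ of its smallest eigenvalue obeys $y_-'\le C-cy_-^2$, so $y_-\le C/(h+\theta)$. Thus $W$ does not blow up. The characteristic maps are local diffeomorphisms of $\T^d$ homotopic to the identity, hence diffeomorphisms.
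\end{proof}

By the equation, all second derivatives of $U$ in $(x,t)$ are $O(1/(h+t_l-t))$. Set $U^k:=U(\cdot,t_k)$.

\begin{Lemma}\label{gap}
For a suitable constant $C_0$, the gap function $g^k:=(v^k-U^k)/h+C_0$ has the following properties on $\T^d$:
\begin{enumerate}
\item $g^k\ge1$ and $g^l\le C$.
\item $\sqrt{g^k}$ is Lipschitz with constant $C/(h\sqrt{s_k})$.
\item $\Pi_{b^k}g^k\le g^{k+1}+C/s_k$ for $k<l$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. Clearly $|v^l-U^l|\le Ch$. Let $X(t)$ be the characteristic of $U$ through $(x,t_k)$. The control $\xi:=\{X(t_{i+1})-X(t_i)\}/\tau$ belongs to $\Xi$. By \eqref{DP}, Jensen's inequality for the semiconcave function $v^i$, and $|X''|\le C$, we have
$$v^{i+1}(X(t_{i+1}))\le v^i(X(t_i))+\int_{t_i}^{t_{i+1}}L(X,t,X')\,dt+Ch^2.$$
The integral equals the increment of $U$ along $X$. Summing over $k\le i<l$, we obtain $v^k(x)-U^k(x)\ge-Ch$.

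2. The function $g^k$ is nonnegative and $A$-semiconcave with $A=C/(h^2s)$. Evaluating it at $x-\nabla g^k(x)/A$ gives $|\nabla g^k|^2\le2Ag^k$ a.e.

3. Taylor's formula and the Legendre inequality give
$$U^{k+1}-\Pi_{b^k}U^k=\tau\{b^k\cdot\nabla U^k-H(x,t_k,\nabla U^k)\}+O(h/s)\le\tau L(x,t_k,b^k)+Ch/s.$$
Subtract this from $v^{k+1}-\Pi_{b^k}v^k=\tau L(x,t_k,b^k)$.
\end{proof}

The minimizing walk from $\gamma^l=x$ jumps from $\gamma^{k+1}$ to $\gamma^k=\gamma^{k+1}+h\omega$ with probability $\pi_\omega(b^k(\gamma^{k+1}))$. Set
$$\nu^k(y):=\sum_{x\in G}{\rm Prob}(\gamma^k=y\mid\gamma^l=x).$$
At most $(2s_k)^d$ terms are nonzero, so $\nu^k\le(2s_k)^d$.

\begin{Lemma}\label{avoid}
If $y\in G$ and $g^k(y)\ge\frac12s_k^{1/10}$, then $\nu^k(y)\le Cs_k^{-2}$.
\end{Lemma}

\begin{proof}
Let $\bar g:=\Pi_{b^k}g^k(x)\ge1$. Claim 2 of Lemma \ref{gap} gives $|g^k(x+h\omega)-\bar g|\le C\sqrt{\bar g/s}$. Expand $(g^k)^n$ around $\bar g$. The linear term has mean zero, so claim 3 yields
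$$\Pi_{b^k}[(g^k)^n](x)\le\bar g^n+\frac{C_n}s\bar g^{n-1}\le g^{k+1}(x)^n+\frac{C_n'}sg^{k+1}(x)^{n-1}.$$
By summation in $k$ and induction on $n$, we get $E[g^k(\gamma^k)^n]\le C_n''(1+\log s_k)^n$ for every starting point. Markov's inequality with $n=10(d+3)$ bounds each term of $\nu^k(y)$ by $Cs_k^{-d-2}$.
\end{proof}

\subsection{Truncated solution}

Fix a smooth concave nondecreasing function $\psi$ with $\psi(z)=z$ for $z\le1$ and $\psi$ constant for $z\ge2$. Define
$$\hat v^k:=U^k+hs_k^{1/10}\psi(s_k^{-1/10}g^k),\qquad\hat b^k(x):=H_p(x,t_k,D\hat v^k(x)).$$
Thus $\hat v^k=v^k+C_0h$ wherever $g^k\le s_k^{1/10}$.

\begin{Lemma}\label{trunc}
\begin{enumerate}
\item $\hat v^k$ is $(R+1)$-Lipschitz and $C$-semiconcave.
\item $|\nabla\hat v^k-\nabla U^k|\le Cs_k^{-9/20}$ a.e.
\item On each ball of radius $5dh$, the essential oscillation of $\nabla\hat v^k$ is at most $C\kappa_k$.
\end{enumerate}
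\end{Lemma}

\begin{proof}
1. The function $\psi$ is the infimum of its tangent lines, whose slopes lie in $[0,1]$. Hence $\hat v^k$ is an infimum of functions of the form $(1-\theta)U^k+\theta v^k+{\rm const}$ with $\theta\in[0,1]$.

2. This follows from $h|\nabla g^k|\le C\sqrt{g^k/s}$, since $\psi'$ vanishes on $[2,\infty)$.

3. We may assume $\sigma\ge2$. Let $\Delta:=2hD_j$. We first show that
\begin{equation}\label{second}
|\Delta^2v^k(x_0)|\le Ch\kappa\qquad\text{if }g^k(x_0)\le C's^{1/10},
\end{equation}
where $C$ depends also on $C'$. Set $n:=\lfloor\sigma^{1/2}\rfloor\le k-m$, and consider the cylinder
$$|x-x_0|\le(n+3)h,\qquad k-n\le i\le k$$
in $\R^d\times\Z$. By claim 3 of Lemma \ref{gap}, there is a backward nearest-neighbor path from $(x_0,k)$ along which $g^i\le g^k(x_0)+Cn/s$. Claim 2 of that lemma and $n\le\sqrt s$ then give $g^i\le Cs^{1/10}$ in the whole cylinder. Put $p_0:=\nabla U^k(x_0)$. Since $\nabla U$ varies by at most $Cn/s$ there, we obtain
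$$|\nabla v^i(x)-p_0|+|x-x_0|+|t_i-t_k|\le Cs^{-9/20}\qquad\text{a.e. in the cylinder.}$$
Let $\beta:=H_p(x_0,t_k,p_0)$. Expanding $H$ at $(x_0,t_k,p_0)$, we write \eqref{LF} as
$$v^{i+1}=\Pi_\beta v^i+(\text{an affine function of }x)+E^i,$$
where $|E^i(x)|\le Chs^{-9/10}$ for $|x-x_0|\le(n+2)h$. The affine functions do not contribute to second differences. Hence, at $x_0$,
$$\Delta^2v^k=\Delta\Pi_\beta^n(\Delta v^{k-n}-2hp_0\cdot e_j)+\sum_{i=k-n}^{k-1}\Delta^2\Pi_\beta^{k-1-i}E^i.$$
By Lemma \ref{kernel}, this is at most $Ch\{s^{-9/20}n^{-1/2}+s^{-9/10}\log(2n)\}\le Ch\kappa$ in absolute value. This proves \eqref{second}.

Next, we claim that $|\Delta^2\hat v^k(x_0)|\le Ch\kappa$ at every $x_0$. If $g^k\ge2s^{1/10}$ at the three points $x_0$, $x_0\pm2he_j$, then $\Delta^2\hat v^k(x_0)=\Delta^2U^k(x_0)=O(h/s)$. Otherwise \eqref{second} applies, and the three values of $g^k$ differ by $O(s^{-9/20})$. Taylor's formula for $\psi$ then gives
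$$|\Delta^2\hat v^k|\le|\Delta^2U^k|+h|\Delta^2g^k|+Chs^{-1/10}s^{-9/10}\le Ch\kappa.$$

Finally, let $p$ be a supergradient of $\hat v^k$ at $x_0$. The function
$$F(x):=\hat v^k(x)-\hat v^k(x_0)-p\cdot(x-x_0)-C|x-x_0|^2$$
is concave and nonpositive. The bound on second differences gives $F(x_0\pm2he_j)\ge-Ch\kappa$ for all $j$. Hence $-Ch\kappa\le F\le0$ on the convex hull of these points, and $|\nabla F|\le C\kappa$ for $|x-x_0|\le h/\sqrt d$. A bounded number of overlapping balls gives the assertion.
\end{proof}

Define $\hat w^m:=w^m$ and $\hat w^{k+1}:=\Pi_{\hat b^k}\hat w^k$, and set
$$q^k:=D\hat w^k,\qquad Q_k:=\max_{m\le i\le k}\|q^i\|.$$

\begin{Lemma}\label{compare}
We have $\|Dw^l\|\le CQ_l$.
\end{Lemma}

\begin{proof}
Iterating $w^{k+1}-\hat w^{k+1}=\Pi_{b^k}(w^k-\hat w^k)+\tau(\hat b^k-b^k)\cdot q^k$, we get
$$\|w^l-\hat w^l\|\le\tau\sum_{k=m}^{l-1}\sum_{x\in G}\nu^{k+1}(x)\,|\hat b^k(x)-b^k(x)|\,|q^k(x)|.$$
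Suppose $\hat b^k(x)\ne b^k(x)$. Then $g^k(x+h\omega)>s_k^{1/10}$ for some $\omega$. If $s_k$ exceeds a constant, claims 2 and 3 of Lemma \ref{gap} imply $g^{k+1}(x)\ge\frac12s_{k+1}^{1/10}$, and Lemma \ref{avoid} gives $\nu^{k+1}(x)\le Cs_k^{-2}$. For bounded $s_k$, this bound is trivial. Thus $\|w^l-\hat w^l\|\le ChQ_l$. Since $\|Df\|\le C\|f\|/h$ for every $f$, the assertion follows.
\end{proof}

For any constant vector $\beta$, the gradient $q^k$ satisfies
\begin{equation}\label{qeq}
q^{k+1}=\Pi_\beta q^k-\tau D\{(\hat b^k-\beta)\cdot q^k\}.
\end{equation}

\begin{Lemma}\label{slow}
For each elementary difference, $\|\Delta q^k\|\le C\sigma_k^{-1/3}\log(2\sigma_k)\,Q_k$.
\end{Lemma}

\begin{proof}
We may assume $\sigma\ge2$. Set $n:=\lfloor\sigma^{2/3}\rfloor\le k-m$. Divide $G$ into boxes with between $n$ and $2n$ points on each side, or use a single box if $n>1/h$. The $(n+2)h$-neighborhoods $S^*\subset G$ of the boxes $S$ have bounded overlap. For each $S$, let $\beta$ be one of the values of $\hat b^k$ on $S$. By claim 2 of Lemma \ref{trunc},
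$$|\hat b^i-\beta|\le C(s^{-9/20}+n/s)\le C\sigma^{-1/3}\qquad\text{on }S^*,\quad k-n\le i\le k.$$
Iteration of \eqref{qeq} and Lemma \ref{kernel} yield
$$\sum_S|\Delta q^k|\le\frac C{\sqrt n}\sum_{S^*}|q^{k-n}|+C\sigma^{-1/3}\sum_{i=k-n}^{k-1}\frac1{k-i}\sum_{S^*}|q^i|.$$
Now sum over the boxes.
\end{proof}

\subsection{Weighted norm of gradient}

Introduce the following notation:
\begin{align*}
&A(x,t):=H_{pp}(x,t,\nabla U(x,t)),&&M^k:=A(\cdot,t_k)*\phi_{h\sqrt{s_k}},\\
&b_U^k(x):=H_p(x,t_k,\nabla U^k(x)),&&N^k(x,q):=\sqrt{M^k(x)q\cdot q},\\
&\mathcal E^k:=\sum_{x\in G}N^k(x,q^k(x)).&&
\end{align*}
We have $c\|q^k\|\le\mathcal E^k\le C\|q^k\|$. Since $A(\cdot,t_k)$ is $C/(hs)$-Lipschitz,
\begin{equation}\label{metric1}
|M^k-A(\cdot,t_k)|\le Cs^{-1/2},\qquad h|\nabla M^k|\le Cs^{-1},\qquad h^2|\nabla^2M^k|\le Cs^{-3/2}.
\end{equation}
For $|z|\le1$, the characteristic of $U$ from $(y+h\sqrt{s_k}z,t_k)$ arrives at time $t_{k+1}$ at
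$$y+\tau b_U^k(y)+h\sqrt{s_{k+1}}z+O(hs^{-1/2}),$$
and $A$ changes by $O(h)$ along it. Integrating against $\phi(z)\,dz$, we obtain
\begin{equation}\label{metric2}
|M^{k+1}(y+\tau b_U^k(y))-M^k(y)|\le C(h+s^{-3/2}).
\end{equation}

\begin{Lemma}\label{energy}
For $m\le k<l$, we have $\mathcal E^{k+1}\le\mathcal E^k+C\ep_kQ_k$, where
$$\ep_k:=h+\sigma_k^{-31/30}\log(2\sigma_k).$$
\end{Lemma}

\begin{proof}
Write $q=q^k$, $b=\hat b^k$, $M=M^{k+1}$ and $N=N^{k+1}$. Let $\Omega(x)$ be the maximum of $|\Delta q(x)|$ over all elementary differences. Call a quantity {\it negligible} if it is $O(\ep_kQ_k)$. By Lemma \ref{slow}, $\kappa\|\Omega\|$ is negligible. So is
$$(h+\kappa^2+\kappa s^{-9/20}+s^{-29/20})\|q\|.$$
By Lemma \ref{trunc}, we have $\pi_\omega(b)>0$ and $|b-b_U^k|\le Cs^{-9/20}$, and $b$ varies by $O(\kappa)$ over distances $2h$.

{\it Step 1: stretching.} Let $\bar q:=\Pi_bq$. Using \eqref{qeq} at $x$ with $\beta=b(x)$, we get
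$$q_j^{k+1}(x)=\bar q_j(x)-\tau D_jb(x)\cdot\bar q(x)+O(\kappa\,\Omega(x)).$$
Set $\Theta_{ij}(x,q):=q_i(M(x)q)_j/N(x,q)$ and $\Theta_{ij}(x,0):=0$. This function is uniformly Lipschitz in $q$. Since $\tau|D_jb|\le C\kappa$, the concavity of the square root gives
\begin{equation}\label{step1}
N(x,q^{k+1}(x))\le N(x,\bar q)-\tau\sum_{i,j}D_jb_i(x)\,\Theta_{ij}(x,\bar q)+C\kappa^2|\bar q|+C\kappa\,\Omega(x).
\end{equation}
After summation over $x$, the last two terms are negligible. By \eqref{metric1}, we may also replace $\Theta_{ij}(x,\bar q(x))$ by $\Theta_{ij}(y,q(y))$ with $y=x+he_1$, at a negligible cost.

{\it Step 2: transport.} By the convexity of $N$ in $q$,
$$\sum_xN(x,\bar q(x))\le\sum_y\sum_\omega\pi_\omega(b(y-h\omega))N(y-h\omega,q(y)).$$
Since $\sum_\omega\pi_\omega(b(y-h\omega))=1+\tau\sum_jD_jb_j(y)$, the inner sum equals
$$\sum_\omega\pi_\omega(b(y))N(y-h\omega,q(y))+\tau\sum_jD_jb_j(y)N(y,q(y))+O(\kappa s^{-1}|q(y)|).$$
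By \eqref{metric1}, the first term is $N(y+\tau b(y),q(y))+O(s^{-3/2}|q(y)|)$. Replacing $b$ by $b_U^k$ in it costs $O(s^{-29/20}|q(y)|)$, and then \eqref{metric2} applies. Together with \eqref{step1}, this shows that, up to a negligible quantity, $\mathcal E^{k+1}-\mathcal E^k$ is at most
\begin{equation}\label{step2}
\tau\sum_y\sum_{i,j}\big\{D_jb_i(y)\,\delta_{ij}N(y,q(y))-D_jb_i(y-he_1)\,\Theta_{ij}(y,q(y))\big\}.
\end{equation}

{\it Step 3: sign.} The matrix $(D_iD_j\hat v^k)$ need not inherit the upper bound of $\nabla^2\hat v^k$, so we first replace it by an averaged Hessian. Let $\mathfrak m$ be the uniform probability measure on $[-h,h]^d$, and $\mathfrak m_j$ that on the section $\{z_j=0\}$ of this cube. Set
$$P^j:=\nabla\hat v^k*\phi_h*\mathfrak m_j,\qquad W:=\nabla^2(\hat v^k*\phi_h*\mathfrak m),\qquad b^{(j)}(y):=H_p(y,t_k,P^j(y)).$$
Then $D_jP^j=We_j$. By Lemma \ref{trunc}, we have $W\le CI$ and $h|W|\le C\kappa$, and $b^{(j)}$ differs from both $b$ and $b(\cdot-he_1)$ by $O(\kappa)$.

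Let $F(y)$ be $N(y,q(y))$ or $\Theta_{ij}(y,q(y))$. Then $h\|D_jF\|\le C(\|\Omega\|+\|q\|/s)$. For any function $z=O(\kappa)$, the sum $\tau\sum_y(D_jz)F=-\tau\sum_yz\,D_jF$ is therefore negligible. Hence we may replace both $D_jb_i(y)$ and $D_jb_i(y-he_1)$ in \eqref{step2} by $D_jb_i^{(j)}(y)$. The mean value theorem, claim 2 of Lemma \ref{trunc} and \eqref{metric1} give
$$\tau D_jb_i^{(j)}=\tau(MW)_{ij}+O(h+\kappa s^{-9/20}).$$
Thus, up to a negligible quantity, \eqref{step2} equals
$$\tau\sum_{y:\,q(y)\ne0}N(y,q(y))\,\{\tr\tilde W-\tilde We\cdot e\},\qquad\tilde W:=M^{1/2}WM^{1/2},\quad e:=\frac{M^{1/2}q}{|M^{1/2}q|}.$$
The expression in braces is the trace of $\tilde W$ on the hyperplane $e^\perp$. It is at most $C$, because $W\le CI$. The whole sum is therefore at most $Ch\|q\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{linear}]
The sequence $\sigma_k$ takes each value at most twice, so $\sum_k\ep_k\le C$. Since $Q_k\le C\max_{m\le i\le k}\mathcal E^i$, Lemma \ref{energy} gives
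$$Q_l\le C\prod_k(1+C\ep_k)\,\|q^m\|\le C\|Dw^m\|.$$
Lemma \ref{compare} now yields \eqref{window}.
\end{proof}

\section{$L^1$-stability of exact equation}

The viscosity solution of \eqref{HJ} is given by the Lax-Oleinik operator
$$\LO^tf(x):=\min_{\gamma(t)=x}\Big\{f(\gamma(0))+\int_0^tL(\gamma(s),s,\gamma'(s))\,ds\Big\}.$$
Let $Y_t^f(x)$ be a Borel choice of the initial point of a minimizer. We use the following standard facts \cite{CS}, \cite{Fathi}, \cite{Bernard08}.
\begin{enumerate}
\item[(F1)] Minimizers are extremals. For $t\ge t_*>0$, their speed and the semiconcavity constant of $\LO^tf$ are bounded in terms of $L$ and $t_*$. We write $K_*$ for the latter bound when $t_*=1$.
\item[(F2)] If $\LO^tf$ is differentiable at $x$, then the minimizer is unique, its final momentum is $\nabla\LO^tf(x)$, and $Y_t^f$ is continuous at $x$.
\item[(F3)] Let $f$ be $K$-semiconcave, let $\gamma$ be a minimizer for $\LO^tf$ with momentum $p(\cdot)$, and let $n\in[0,t-1]$ be an integer. Then $\nabla\LO^nf(\gamma(n))=p(n)$, and $|\nabla\LO^nf(x)-p(n)|\le C(L,K)|x-\gamma(n)|$ wherever the gradient exists.
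\end{enumerate}
For continuous $w$, the function $\theta\mapsto\LO^t(f+\theta w)(x)$ is concave, and $w(Y_t^{f+\theta w}(x))$ is a supergradient of it. Hence
\begin{equation}\label{envelope}
\LO^t(f+w)-\LO^tf=\int_0^1w\circ Y_t^{f+\theta w}\,d\theta,\qquad\partial_\theta\LO^t(f+\theta w)\big|_{\theta=0}=w\circ Y_t^f\ \text{ a.e.}
\end{equation}
We write $\TV$ for the total variation on $\T^d$. It is lower semicontinuous in $L^1$.

\subsection{Hyperbolic scaling limit and failure of contraction}

\begin{Thm}\label{exact}
For $r,K,T>0$, there exists $C=C(L,r,K,T)$ such that
$$\|\nabla\LO^tf-\nabla\LO^t\tilde f\|_{L^1}\le C\|\nabla f-\nabla\tilde f\|_{L^1}\qquad\text{for }f,\tilde f\in\mathcal S(r,K),\quad0\le t\le T.$$
\end{Thm}

\begin{proof}
Solve \eqref{LF} with data $f,\tilde f$ and a fixed admissible $\lambda$. Integrating the estimate of Theorem \ref{main} over the position $a$ of the grid, we get
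$$\|D(v^k-\tilde v^k)\|_{L^1}\le C\|D(f-\tilde f)\|_{L^1}\le C\|\nabla(f-\tilde f)\|_{L^1}.$$
The scheme \eqref{DP} is monotone, stable and consistent with a Hamiltonian that equals $H$ for $|p|_\infty\le R+1$. Its solutions are $R$-Lipschitz. Hence $v^k\to\LO^tf$ and $\tilde v^k\to\LO^t\tilde f$ uniformly as $h\to0$ and $t_k\to t$ \cite{BS}. The discrete gradients converge in the sense of distributions, and the assertion follows by lower semicontinuity.
\end{proof}

For an invertible matrix $J$, set $\cof J:=(\det J)J^{-T}$. Its norm is $|\wedge^{d-1}J|$, the product of the $d-1$ largest singular values of $J$. For a diffeomorphism $X$ and any norm $|\cdot|_*$ on $\R^d$, a change of variables gives
\begin{equation}\label{cof}
\int|\nabla(w\circ X^{-1})|_*\,dx=\int|(\cof\nabla X)\nabla w|_*\,dy.
\end{equation}

\begin{Prop}\label{nocontraction}
Let $d\ge2$ and let $|\cdot|_*$ be any norm on $\R^d$. There exist smooth $f,\tilde f$ and $t\in(0,1)$ such that
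$$\int_{\T^d}|\nabla\LO^tf-\nabla\LO^t\tilde f|_*\,dx>\int_{\T^d}|\nabla f-\nabla\tilde f|_*\,dx.$$
With these data, $\sum_{G_k}|Dv^k-D\tilde v^k|_*$ increases at some step, for all small $h$ and $\lambda\in[\lambda_0,\lambda_1]$.
\end{Prop}

\begin{proof}
Take $f$ with $\nabla f(0)=0$ and $\nabla^2f(0)=\eta H_{pp}(0,0,0)^{-1}$, where $\eta>0$. For small $t$, the characteristic map $X_t$ is a diffeomorphism, and
$$\nabla X_t(0)=I+t(\eta I+H_{px})+o(t),\qquad\cof\nabla X_t(0)=I+t\{(d-1)\eta I+Z\}+o(t),$$
with $Z$ independent of $\eta$. Choose $\eta$ large and then $t$ small. Then $\cof\nabla X_t$ strictly expands $|\cdot|_*$ near $0$. Take a smooth $w\not\equiv0$ supported there. By \eqref{cof}, \eqref{envelope} and lower semicontinuity, $\tilde f=f+\theta w$ has the required property for small $\theta$.

As $h\to0$, the quantity $2h^d\sum_{G_0}|Df-D\tilde f|_*$ tends to the integral on the right. For $t_k\to t$, the lower limit of $2h^d\sum_{G_k}|Dv^k-D\tilde v^k|_*$ is at least the integral on the left. This proves the last assertion.
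\end{proof}

With $|q|_*=\sum_j|q_j|$, this disproves the inequality considered in \cite[Section 3.1]{Soga21}.

\subsection{Lipschitz initial data}

\begin{Thm}\label{holder}
Let $d\ge2$ and $r,t>0$. There exists $C=C(L,r,t)$ such that
$$\|\nabla\LO^tf-\nabla\LO^t\tilde f\|_{L^1}\le C\|\nabla f-\nabla\tilde f\|_{L^1}^{1/(2d-1)}$$
for all $r$-Lipschitz $f,\tilde f$ on $\T^d$. For $L=|\zeta|^2/2$, $t=1$ and $r=2\sqrt d$, this is false with any larger exponent.
\end{Thm}

The main point is that the variation of a transported bump is bounded independently of its width.

\begin{Lemma}\label{bump}
Given $r$, let $t>0$ be small enough. Let $f$ be $r$-Lipschitz, and let $\Psi$ be a $\rho^{-1}$-Lipschitz function supported in a ball of radius $\rho\le1/8$ in $\T^d$. Then $\TV(\Psi\circ Y_t^f)\le C(L,r,t)$.
\end{Lemma}

\begin{proof}
We work in $\R^d$. By (L3), $Y:=Y_t^f$ satisfies $|Y(x)-x|\le C_0t$ with $C_0=C_0(L,r)$. It suffices to bound the variation in an open cube $Q$, whose small size depends only on $L,r,t$. Let $\mathcal B$ be the closed ball of radius $(C_0+1)t<1/4$ with the same center $x_Q$.

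Let $\mathcal A(y,x)$ be the minimal action from $(y,0)$ to $(x,t)$. For small $t$, the implicit function theorem shows that the final momentum $\nabla_x\mathcal A$ is $C^2$ on $\mathcal B\times Q$, with $t\,\partial_y\nabla_x\mathcal A=-L_{\zeta\zeta}(x,0,(x-y)/t)+O(t)$. In particular, $y\mapsto-\nabla_x\mathcal A(y,x)$ is strongly monotone. We may assume that there is $y_0\in\mathcal B\cap{\rm supp}\,\Psi$. Then $Y(x)$ minimizes
$$F(y,x):=f(y)+\mathcal A(y,x)-\mathcal A(y_0,x)$$
over $y\in\mathcal B$. With $C_1=C_1(L,r,t)$, we have
\begin{equation}\label{twist}
|\nabla_xF|+|\nabla_x^2F|\le C_1|y-y_0|,\qquad|y-y'|\le C_1|\nabla_xF(y,x)-\nabla_xF(y',x)|.
\end{equation}
Let $\mathcal B_1$ and $\mathcal B_2$ be the parts of $\mathcal B$ within distance $2\rho$ and $C_2\rho$ of $y_0$, where $C_2\ge2$ is chosen below. Set $u_i(x):=\min_{\mathcal B_i}F(\cdot,x)$, and let $Y_2(x)$ be a minimizer for $u_2(x)$. Define
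$$O:=\{x\in Q\,:\,F(y,x)<u_1(x)\text{ for some }y\in\mathcal B\setminus\mathcal B_2\}.$$
On $O$, we have $Y\notin\mathcal B_1$ and so $\Psi\circ Y=0$. Outside $O$, the point $Y_2$ is a minimizer over all of $\mathcal B$. Therefore $\Psi\circ Y=(\Psi\circ Y_2)(1-{\bf 1}_O)$ a.e. Both factors are bounded by $1$, and we estimate their variations.

For each $y\in\mathcal B\setminus\mathcal B_2$, choose $\omega(y)\in B$ with
$$\omega(y)\cdot\nabla_xF(y,x_Q)\le-|y-y_0|/(C_1\sqrt d).$$
This is possible by \eqref{twist}, since $\nabla_xF(y_0,\cdot)=0$. The function $u_1$ is $2C_1\rho$-Lipschitz. Choose $Q$ small and $C_2$ large, in terms of $C_1$ and $d$. Then $F(y,\cdot)-u_1$ decreases in $Q$ along all directions in a fixed open cone around $\omega(y)$. Grouping the points $y$ according to $\omega(y)$, we write $O$ as a union of $2d$ sets. The indicator of each is monotone along $d$ fixed independent directions, so its variation in $Q$ is at most $C$. The same follows for ${\bf 1}_O$.

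The function $u_2$ is $C\rho$-Lipschitz and $C\rho$-semiconcave in $Q$, so $\nabla u_2$ has variation at most $C\rho$ there. At points of differentiability, $\nabla u_2(x)=\nabla_xF(Y_2(x),x)$. By \eqref{twist},
$$|\Psi(Y_2(x))-\Psi(Y_2(x'))|\le C\rho^{-1}|\nabla u_2(x)-\nabla u_2(x')|+C|x-x'|.$$
Taking difference quotients, we see that $\Psi\circ Y_2$ has variation at most $C$ in $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{holder}]
It suffices to treat small $t$. Later times follow from (F1) and Theorem \ref{exact}, applied after a shift of time.

Let $w:=\tilde f-f$, $\delta:=\|\nabla w\|_{L^1}$ and $w_\rho:=w*\phi_\rho$. We may assume that $\ep:=\delta^{2/(2d-1)}$ lies in $(0,1/8)$. The identity
$$\partial_\rho w_\rho(y)=-\rho^{-d}\int\nabla w(z)\cdot\frac{y-z}\rho\,\phi\Big(\frac{y-z}\rho\Big)\,dz$$
expresses $\partial_\rho w_\rho$ as a superposition of bumps of total weight at most $C\rho^{-d}\delta$. The function $w_{1/8}$ is $C\delta$-Lipschitz, so up to a constant it is a sum of bumps of total weight at most $C\delta$. Lemma \ref{bump}, with $3r$ in place of $r$, and \eqref{envelope} give
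$$\TV(\LO^t(f+w_\ep)-\LO^tf)\le C\delta\Big(1+\int_\ep^{1/8}\rho^{-d}\,d\rho\Big)\le C\delta\ep^{1-d}.$$
The remainder $z:=\LO^t\tilde f-\LO^t(f+w_\ep)$ satisfies $|z|\le2r\ep$. By (F1), its Laplacian is a measure of mass at most $C$. Integration by parts yields $\|\nabla z\|_{L^1}^2\le\|\nabla z\|_{L^2}^2\le C\ep$. Since $\delta\ep^{1-d}=\sqrt\ep=\delta^{1/(2d-1)}$, the estimate follows.

For optimality, let $n$ be even and $\ep:=1/(4n^2)$. Let $\mathcal P$ consist of the points $y=(i/n,0,\ldots,0)$ and their integer translates. Put $\ep_y:=\ep$ for even $i$ and $\ep_y:=0$ for odd $i$. Define
$$f(x):=\sqrt d\,\dist(x,\mathcal P),\qquad\tilde f(x):=f(x)-\sum_{y\in\mathcal P}(\ep_y-\sqrt d\,|x-y|)_+.$$
Then $\|\nabla f-\nabla\tilde f\|_{L^1}=c_dn^{1-2d}$. We have $\tilde f\ge\min_y\{\sqrt d\,|\cdot-y|-\ep_y\}$, with equality on $\mathcal P$. The operator $\LO^1$ maps the cone $\sqrt d\,|\cdot-y|$ to a function equal to $|x-y|^2/2$ for $|x-y|\le\sqrt d$, and larger than $d/2$ elsewhere. Since $\dist(x,\mathcal P)\le\sqrt d/2$, it follows that
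$$\LO^1f(x)=\min_{y\in\mathcal P}\tfrac12|x-y|^2,\qquad\LO^1\tilde f(x)=\min_{y\in\mathcal P}\{\tfrac12|x-y|^2-\ep_y\}.$$
Each of the $n$ shocks normal to $e_1$ has strength $1/n$ and is displaced by $n\ep=1/(4n)$. Thus $\|\nabla\LO^1f-\nabla\LO^1\tilde f\|_{L^1}=1/(4n)$. Now let $n\to\infty$.
\end{proof}

In particular, semiconcavity cannot be dropped from Theorem \ref{exact} when $d\ge2$, and hence not from Theorem \ref{main} either.

\section{Growth of Lipschitz constant and Mather measure}

Let $\Phi$ be the time-$1$ map of the Hamiltonian flow on $\T^d\times\R^d$. We recall the following from \cite{Mather}, \cite{Fathi}, \cite{Bernard08}. There exist a function $\bar u$ and a constant $\bar H$ with $\LO^1\bar u=\bar u-\bar H$. The minimal action between any two points of $\T^d$ over $[0,n]$ is $-n\bar H+O(1)$. We identify Mather measures with the $\Phi$-invariant probability measures whose mean action is $-\bar H$. Every orbit in the support of one is a minimizer for $\LO^n\bar u$ for all $n$.

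Let $\chi_1\ge\cdots\ge\chi_{2d}$ be the Lyapunov exponents of $\Phi$. Let $\Lambda_K(n)$ be the least constant such that
$$\|\nabla\LO^nf-\nabla\LO^n\tilde f\|_{L^1}\le\Lambda_K(n)\|\nabla f-\nabla\tilde f\|_{L^1}$$
for all $K$-semiconcave $f,\tilde f$ on $\T^d$. These functions are uniformly Lipschitz, so $\Lambda_K(n)$ is finite by Theorem \ref{exact}.

\begin{Thm}\label{growth}
Let $d\ge2$ and $K\ge K_*+3$. Then
$$\lim_{n\to\infty}\frac1n\log\Lambda_K(n)=\max_\mu\int(\chi_1+\cdots+\chi_{d-1})\,d\mu,$$
where the maximum is taken over all Mather measures.
\end{Thm}

For example, let $L=|\zeta|^2/2+V(x)$, where $V$ has a unique minimum point and this point is nondegenerate. The rate is then the sum of the square roots of the $d-1$ largest eigenvalues of $\nabla^2V$ there. In particular, the constant in Theorem \ref{main} cannot be independent of $T$ in general.

In this section, $C$ and $c$ depend only on $L$ and $K$, while $C_n$ may also depend on $n$. Let $\mathcal Z_n$ be the compact set of initial states of extremals that minimize the action on $[0,n]$ among curves in $\T^d$ with the same end points. Set
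$$\mathcal J(n):=\max_{z\in\mathcal Z_n}|\wedge^{d-1}d\Phi^n(z)|.$$
This sequence is submultiplicative. The singular values of a symplectic matrix come in reciprocal pairs, so
\begin{equation}\label{sympl}
1\le|d\Phi^n(z)^{-1}|=|d\Phi^n(z)|\le\mathcal J(n)\qquad(z\in\mathcal Z_n).
\end{equation}

\subsection{Local estimate along minimizer}

\begin{Lemma}\label{jacobi}
Let $f$ be $K$-semiconcave and $n\in\N$. Let $z$ be the initial state of a minimizer for $\LO^{n+1}f$. Along this orbit, let $(J(t),P(t))$ solve the linearized Hamiltonian system with initial value $(I,(K+2)I)$. Then $J(t)$ is invertible on $[0,n+1]$. With $J=J(n)$, $W=P(n)J^{-1}$ and $\Gamma=\int_0^nJ(t)^{-1}H_{pp}J(t)^{-T}dt$, we have
\begin{equation}\label{factor}
d\Phi^n(z)=\begin{pmatrix}I&0\\W&I\end{pmatrix}\begin{pmatrix}J&0\\0&J^{-T}\end{pmatrix}\begin{pmatrix}I&\Gamma\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-(K+2)I&I\end{pmatrix}.
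\end{equation}
Moreover, $cI\le\Gamma\le I$, $|W|+|J^{-1}|\le C$, and
$$c\,|\wedge^{d-1}d\Phi^n(z)|\le|\wedge^{d-1}J|\le C\,|\wedge^{d-1}d\Phi^n(z)|.$$
\end{Lemma}

\begin{proof}
The curve remains a minimizer if $f$ is replaced by the paraboloid with Hessian $KI$ that touches $f$ from above at the initial point. Suppose that the Jacobi field with initial value $(e,K'e)$, where $e\ne0$ and $K'>K$, vanishes at some time in $(0,n+1]$. Extend it by zero. It then gives the second variation $(K-K')|e|^2<0$, a contradiction. In particular, $J(t)$ is invertible.

Variation of constants gives \eqref{factor}, and the same formula at every time $t$ with the corresponding $W(t)$ and $\Gamma(t)$. The Jacobi matrix for $K'=K+1$ is thus $J(t)(I-\Gamma(t))$. It is invertible for all $t$ and $\Gamma(0)=0$, so $\Gamma\le I$. Also $\Gamma\ge\Gamma(1)\ge cI$.

The symmetric matrix $W(t)$ solves the forward Riccati equation on $[0,n+1]$. Its extreme eigenvalues obey $y'\le C-cy^2$. Hence they are bounded above. They are bounded below on $[0,n]$, since a very negative value would blow up within unit time. Now $J'=(H_{px}+H_{pp}W)J$ has bounded coefficients on $[n-1,n]$, so $\Gamma\le I$ implies $|J^{-1}|\le C$.

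Finally, the triangular factors in \eqref{factor} and their inverses are bounded. The singular values of $J$ are bounded below, and those of $J^{-T}$ are bounded above. This gives the last assertion.
\end{proof}

\begin{Lemma}\label{local}
For each $n\in\N$, there exists $\rho=\rho(L,K,n)>0$ with the following property. Let $f$ be $K$-semiconcave, let $\gamma$ be a minimizer for $\LO^{n+1}f$, and let $w$ be smooth and supported within distance $\rho$ of $\gamma(0)$. Then
$$\TV(w\circ Y_n^f)\le C\mathcal J(n)\TV(w),$$
with $C$ independent of $n$.
\end{Lemma}

\begin{proof}
Set $u:=\LO^nf$ and $x_0:=\gamma(n)$, and use the notation of Lemma \ref{jacobi}. Let $\mathcal Y$ be the position component of $\Phi^{-n}$, so that $Y_n^f(x)=\mathcal Y(x,\nabla u(x))$ a.e. Let $\ep>0$, and let $\mathcal B$ be a small ball centered at $x_0$. By (F3) and compactness, its radius in what follows can be chosen in terms of $L,K,n,\ep$ alone.

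Let $x\in2\mathcal B$ be a point of differentiability of $u$. By (F3), its minimizer is close to $\gamma$ in phase space. Touch $f$ from above at $Y_n^f(x)$ by a paraboloid with Hessian $(K+2)I$. The extremals issuing from this paraboloid define a $C^2$-function near $x$, because their Jacobi matrix at time $n$ is close to $J$. This function touches $u$ from above at $x$, and its Hessian is within $\ep$ of $W$. Since $u$ is semiconcave, it follows that $\nabla^2u\le W+\ep I$ in $2\mathcal B$ in the sense of distributions. For small $\eta$, the same bound holds for $u_\eta:=u*\phi_\eta$ in $\mathcal B$. Set $Y_\eta(x):=\mathcal Y(x,\nabla u_\eta(x))$.

By \eqref{factor}, the differential of $\mathcal Y$ at $(x_0,\nabla u(x_0))$ is
$$(\xi,\zeta)\mapsto J^{-1}\xi+\Gamma J^T(W\xi-\zeta).$$
We may assume that $d\mathcal Y$ stays within $\ep$ of this map on a convex set containing the graph of $\nabla u_\eta$ over $\mathcal B$.

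Let $Z\le W+\ep I$ be symmetric, and set $S:=J^T(W+\ep I-Z)J\ge0$. The matrix
$$(I+\Gamma S)^{-1}=\Gamma^{1/2}(I+\Gamma^{1/2}S\Gamma^{1/2})^{-1}\Gamma^{-1/2}$$
has norm at most $C$. Thus $\xi':=(I+\Gamma S)J^{-1}\xi$ controls both $J^{-1}\xi$ and $SJ^{-1}\xi$, and $|\xi|+|Z\xi|\le C_n|\xi'|$. Consequently, any value or average of $d\mathcal Y$ on the above convex set sends $(\xi,Z\xi)$ to a vector within $C_n\ep|\xi'|$ of $\xi'$. Fix $\ep$ with $C_n\ep\le1/2$.

Taking for $Z$ the average of $\nabla^2u_\eta$ over a segment, we see that $Y_\eta$ is injective on $\mathcal B$. Taking $Z=\nabla^2u_\eta(x)$, we see that
$$(\nabla Y_\eta)^{-1}=J(I+\Gamma S)^{-1}(I+E)^{-1}\qquad\text{with }|E|\le\tfrac12.$$
By \eqref{cof} and Lemma \ref{jacobi}, $\int_{\mathcal B}|\nabla(w\circ Y_\eta)|\,dx\le C\mathcal J(n)\TV(w)$. Letting $\eta\to0$ gives the same bound for the variation of $w\circ Y_n^f$ in $\mathcal B$.

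Finally, apply (F3) at time $0$. Every minimizer that starts within distance $\rho$ of $\gamma(0)$ is within $C_n\rho$ of $x_0$ at time $n$. For small $\rho$, the function $w\circ Y_n^f$ is therefore supported in $\frac12\mathcal B$.
\end{proof}

\subsection{Long-time behavior of Lipschitz constant}

\begin{proof}[Proof of Theorem \ref{growth}]
Let $a_K(n)$ be the least constant such that
\begin{equation}\label{aK}
\TV(w\circ Y_n^f)\le a_K(n)\TV(w)
\end{equation}
for all $K$-semiconcave $f$ and smooth $w$. By mollification and lower semicontinuity, \eqref{aK} extends to every bounded function $w$ of bounded variation that is continuous at $Y_n^f(x)$ for a.e.\ $x$. By \eqref{envelope}, we have $\Lambda_K\le a_K\le\Lambda_{K+1}$. It is therefore enough to prove the formula for $a_K$ with $K\ge K_*+2$.

For $n,n'\in\N$ and $u=\LO^nf$, we have
\begin{equation}\label{compose}
Y_{n+n'}^f=Y_n^f\circ Y_{n'}^u\qquad\text{a.e.}
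\end{equation}
Here $u$ is $K$-semiconcave, and $Y_n^f$ is continuous at $Y_{n'}^u(x)$ by (F2) and (F3). Hence $a_K$ is submultiplicative, and $\ell:=\lim n^{-1}\log a_K(n)$ exists.

{\it Upper bound.} Fix $n$, and take $\rho$ as in Lemma \ref{local}, or smaller. Let $\{\theta_i\}$ be a smooth partition of unity with supports of diameter at most $\rho$ and $\sum_i|\nabla\theta_i|\le C/\rho$. For smooth $w$, set $w_\rho:=w*\phi_\rho$ and $w_i:=\theta_i(w-w_\rho)$. Then
$$w=w_\rho+\sum_iw_i,\qquad\sum_i\TV(w_i)\le C\TV(w).$$
Let $j\ge2$. If $w_i\circ Y_{jn}^f$ is not identically zero, then the support of $w_i$ contains the initial point of a minimizer for $\LO^{n+1}f$. Lemma \ref{local} and \eqref{compose} therefore give
$$\sum_i\TV(w_i\circ Y_{jn}^f)\le C\mathcal J(n)\,a_K((j-1)n)\TV(w).$$

For the smooth part, follow two minimizers backward in steps of length $n$. By \eqref{sympl}, if $\rho$ is small, the truncated distance $\min\{\rho,\dist\}$ between their states grows by at most the factor $2\mathcal J(n)$ at each step. Also, $w_\rho$ is $C_n\TV(w)$-Lipschitz for the truncated distance. Hence $F:=w_\rho\circ Y_{jn}^f$ satisfies
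$$|F(x)-F(x')|\le C_n(2\mathcal J(n))^j\TV(w)\big\{|x-x'|+|\nabla\LO^{jn}f(x)-\nabla\LO^{jn}f(x')|\big\}$$
for a.e.\ $x,x'$. Since $\TV(\nabla\LO^{jn}f)\le C$, we obtain
$$a_K(jn)\le C\mathcal J(n)\,a_K((j-1)n)+C_n(2\mathcal J(n))^j.$$
We may take $C\ge2$. Letting $j\to\infty$ gives $\ell\le n^{-1}\log(C\mathcal J(n))$. As $C$ does not depend on $n$, we conclude that $\ell\le\lim n^{-1}\log\mathcal J(n)$.

Let $z_n\in\mathcal Z_n$ attain $\mathcal J(n)$. By (F1), the measures $n^{-1}\sum_{i<n}\delta_{\Phi^i(z_n)}$ are supported in a fixed compact set. Any weak limit $\mu$ is invariant and has mean action $-\bar H$, so it is a Mather measure. Split the orbit of $z_n$ into blocks of length $k$, and average over the $k$ possible offsets. This gives
$$\lim_{n\to\infty}\frac1n\log\mathcal J(n)\le\frac1k\int\log|\wedge^{d-1}d\Phi^k|\,d\mu.$$
By Oseledets' theorem, the right hand side tends to $\int(\chi_1+\cdots+\chi_{d-1})\,d\mu$ as $k\to\infty$.

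{\it Lower bound.} Let $\mu$ be any Mather measure. Let $z=(y_0,p_0)$ be a point of its support, with extremal $\gamma$. Define
$$f(y):=\min_{i\in\Z^d}\Big\{\bar u(y_0)+p_0\cdot(y+i-y_0)+\frac{K_*+2}2|y+i-y_0|^2\Big\}.$$
This function is $K$-semiconcave. Since $\bar u$ is $K_*$-semiconcave with $\nabla\bar u(y_0)=p_0$, we have $f\ge\bar u$ with equality only at $y_0$, and $f$ is a single paraboloid near $y_0$. Thus $\LO^nf$ and $\LO^n\bar u$ agree at $\gamma(n)$. Every minimizer for the former at this point is also one for the latter, and so equals $\gamma$ by (F2) and (F3).

It follows that minimizers ending near $\gamma(n)$ start near $y_0$. Near $\gamma(n)$, the map $Y_n^f$ is therefore the local inverse of the characteristic map. The differential of the latter at $y_0$ is the matrix $J$ of Lemma \ref{jacobi}, applied to $\bar u$ and $K_*$. Use \eqref{cof} with a radial bump $w$ concentrated at $y_0$. We get
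$$a_K(n)\ge c\,|\wedge^{d-1}J|\ge c\,|\wedge^{d-1}d\Phi^n(z)|.$$
Take logarithms, integrate with respect to $\mu$, divide by $n$ and let $n\to\infty$. This gives $\ell\ge\int(\chi_1+\cdots+\chi_{d-1})\,d\mu$ for every Mather measure. The measure found in the upper bound attains equality.
\end{proof}

\end{document}
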